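# THE LIMIT LAWS OF ONE-DIMENSIONAL SMALL STEP PROCESSES WITH TWO PRESCRIBED CONDITIONAL MOMENTS

Claude

*Autonomous unpublished manuscript*

Let $V$ and $M$ be the first two conditional moments of the step of a process in a compact interval. For continuous $V$ and $M$, we characterize the possible asymptotic distributions by one moment identity and a two-parameter family of inequalities. Now let $V$ and $M$ depend smoothly on a step size $\theta$, and let the drift have a single root, which is linearly stable. If the noise does not vanish at the root and no third moment bound is imposed, the possible normalized limits as $\theta\to0$ are exactly the laws with $E[X(X-c)\mid X\in B]\le\sigma^2$ for every bounded interval $B$, where $c$ is the midpoint of $B$. These include all centered log-concave laws of variance at most $\sigma^2$, and they satisfy Chebyshev's inequality with the asymptotically sharp extra factor $1/e$. If the noise vanishes at the root, a similar class appears on the scale $\theta$, even under the usual third moment bound.

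## 1. *Introduction*

Let $p_n$ be the probability that a subject makes the first of two responses on trial $n$. A learning model turns $\{p_n\}$ into a stochastic process, usually with a parameter $\theta$ that governs the size of its steps. The limit $F_\theta$ of the distribution of $p_n$ can seldom be computed, but it is usually easy to write down

$$V(p,\theta)=E_\theta[p_{n+1}-p_n\mid p_n=p],\qquad M(p,\theta)=E_\theta[(p_{n+1}-p_n)^2\mid p_n=p].$$

Norman and Graham [1968] proved a central limit theorem that uses little else, not even the Markov property. Suppose that $V$ and $M$ are smooth, with leading terms $\theta W(p)$ and $\theta^2N(p)$, and that $W$ has a single root $\rho$, which is interior and has $W'(\rho)<0$. Suppose also that, uniformly in $n$,

$$a_n(\theta)=E_\theta[|p_{n+1}-p_n|^3]=O(\theta^3).\tag{1}$$

Then the asymptotic distribution of $(p_n-\rho)\theta^{-1/2}$ tends to the centered normal law with variance $\sigma^2=N(\rho)/(2|W'(\rho)|)$. When $N(\rho)=0$ the limit is a point mass, and no finer scale is examined.

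Such a theorem concerns all processes with the given $V$ and $M$. This suggests asking exactly what these two functions determine. Which laws can $F_\theta$ be? Which limits are possible without (1)? Which are possible when (1) holds but $N(\rho)=0$?

Theorem 1 answers the first question for continuous $V$ and $M$. The other two answers involve the class $\mathcal C(\alpha,\beta)$ of laws $G$ on the line such that

$$\int_B\,[x(x-c)-\alpha-\beta x]\,dG(x)\le0\tag{2}$$

for every bounded interval $B$, where $c$ is the midpoint of $B$. We write $\mathcal C(\alpha)$ for $\mathcal C(\alpha,0)$. Members of $\mathcal C(\alpha,\beta)$ have mean 0 and variance at most $\alpha$.

Our main result, Theorem 3, retains the above assumptions on $V$ and $M$. If $N(\rho)>0$ and (1) is dropped, the set of possible limits is exactly $\mathcal C(\sigma^2)$. If $N(\rho)=0$, the fluctuations are $O(\theta)$, and their centered limits lie in an explicit class $\mathcal C(\alpha,\beta)$. When $\alpha>0$, every member of that class occurs, even under (1).

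The link between the two theorems is Theorem 2. For $\beta=0$ it says that a law $G$ with finite variance is in $\mathcal C(\sigma^2)$ if and only if, for every $0<\lambda<1$, there are variables $X$ and $Y$, both with law $G$, such that

$$E[Y\mid X]=\lambda X,\qquad \operatorname{Var}(Y\mid X)\le\sigma^2(1-\lambda^2).\tag{3}$$

Equality holds when $G$ has variance $\sigma^2$. Thus $\mathcal C(\sigma^2)$ is an analogue of Lévy's self-decomposable laws, with independence of the innovation replaced by two conditional moments.

Recent work on stochastic approximation with constant steps gives normal limits with rates [Chen, Mou & Maguluri, 2022; Wang et al., 2026], and other limits when the drift is nonsmooth or flat [Zhang & Xie, 2026; Zhang, Mao & Mukherjee, 2026]. There the transition mechanism is given and a single limit is identified. Bryc [2001] showed that suitable two-sided conditions on two conditional moments can determine the marginal law of a stationary sequence. We know of no earlier description of the laws allowed by the one-sided conditions studied here.

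When only the conditional mean is prescribed, the existence of a transition law between given marginals is decided by the convex order [Strassen, 1965]. On the line, that order is tested by the functions $(x-a)^+$. A second conditional moment leads to the convex order in the plane, as does a related problem of Guyon, Menegaux and Nutz [2017]. In the plane, positive parts of affine functions are not in general sufficient [Elton & Hill, 1992]. We use the fact that they suffice when the larger measure lies on a circle. The closest earlier work known to us is that of Fischer and Sendov [2010], who treat finite configurations in convex position. We claim no novelty for this geometric idea, and include a short proof in the form needed.

Section 2 derives some consequences of the theorems. Their precise statements and proofs are in Section 3.

## 2. *Some Corollaries*

### 2.1 *The Four-Operator Linear Model*

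Consider the four-operator linear model without absorbing barriers, with learning rates $\theta c_{ij}$. Norman and Graham [1968, Section 2.1] show that $V=\theta W$ and $M=\theta^2N$ for polynomials $W$ and $N$, that $W$ has a single root $\rho$ in $[0,1]$, which is interior, and that $W'(\rho)<0<N(\rho)$. Theorem 3 therefore applies.

**Corollary 1.** *A law is the limit of the normalized distributions $F_\theta(\theta^{1/2}x+\rho)$, for some family of processes with the same $V$ and $M$ as this model, if and only if it belongs to $\mathcal C(\sigma^2)$.*

The law with mass $1/2$ at each of $\pm\sigma$ satisfies (2), so it is a possible limit. On the other hand, suppose that $G\in\mathcal C(\sigma^2)$ has an atom at $b>0$ and no mass in $(a,b)$. Taking $B=(a,b]$ gives $b(b-a)\le2\sigma^2$. Hence no lattice law with unbounded support is a possible limit, however small its span and variance.

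### 2.2 *Log-Concave Laws, Autoregressions, and Martingales*

**Corollary 2.** *Every law with a log-concave density, mean 0, and variance at most $\sigma^2$ belongs to $\mathcal C(\sigma^2)$. Consequently, for each $0<\lambda<1$, every centered log-concave law is the marginal law of a stationary Markov chain with $E[X_{n+1}\mid X_n]=\lambda X_n$ and constant conditional variance.*

*Proof.* Let $X$ have such a law, and let $m_B$ and $w_B$ be its mean and variance given $X\in B=(a,b)$. It suffices to show that

$$w_B+m_B(m_B-c)\le\operatorname{Var}X.\tag{4}$$

For $s<b$ interior to the support, condition $X$ on $(s,b)$. Let $m(s)$ and $w(s)$ be the resulting mean and variance, let $y(s)$ be the resulting density at $s$, and put $d=m-s$. Differentiation gives

$$m'=yd,\qquad w'=y(w-d^2).$$

A positive variable with a log-concave density has standard deviation at most its mean [Barlow & Proschan, 1965], so $w\le d^2$. Thus truncation from below cannot increase the variance, and by symmetry neither can truncation from above. This proves (4) when $m_B(m_B-c)\le0$. Otherwise we may assume, after a reflection, that $m_B>0$ and $m_B>c$. Then $a$ is interior to the support.

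Put $k(s)=m(s)-(s+b)/2$, so that $k'=yd-1/2$. We claim that $k'\le0$ wherever $k>0$. Rescale $(s,b)$ to $(0,1)$, which leaves $yd$ unchanged and makes $d>1/2$. Let $g$ be the conditional density. If $y\ge1$, then $g-1$ is first nonnegative and then nonpositive, which forces $d\le1/2$. So $y<1$. The function $g-y$ has the same sign pattern, changing sign at some $s'\le1$. Therefore

$$d-y/2=\int_0^1x(g-y)\,dx\le s'(1-y)\le1-y,$$

and $yd\le y(1-y/2)\le1/2$, as claimed.

It follows that $k(s)\ge k(a)>0$ for $s\le a$. Since $w\le d(b-s-d)$, we have $w-d^2\le-2dk\le-dk(a)$. So $w+k(a)m$ is nonincreasing for $s\le a$. Letting $s$ decrease to the lower end of the support gives

$$w_B+(m_B-c)m_B\le\operatorname{Var}(X\mid X<b)+k(a)E[X\mid X<b]\le\operatorname{Var}X.$$

The last assertion of the corollary is (3) with $\sigma^2=\operatorname{Var}X$. Q.E.D.

**Corollary 3.** *A law $G$ of variance 1 belongs to $\mathcal C(1)$ if and only if there is a process $\{Z_t\}_{t>0}$ such that $Z_t$ and $Z_t^2-t$ are martingales and $t^{-1/2}Z_t$ has law $G$ for all $t$.*

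*Proof.* Given the process, $X=Z_1$ and $Y=\lambda Z_{1/\lambda^2}$ satisfy (3). Conversely, (3) with equality provides stationary chains indexed by $2^{-k}\mathbb Z$, with marginal law $G$, such that for $s<t$

$$E[X_t\mid\mathcal F_s]=e^{s-t}X_s,\qquad E[X_t^2-1\mid\mathcal F_s]=e^{2(s-t)}(X_s^2-1).$$

Along a subsequence of $k$, the finite-dimensional distributions at dyadic times converge. The identities persist, because the fixed marginal law makes the squares uniformly integrable. The limit process extends to all real times by continuity in mean square. Put $Z_{e^{2s}}=e^sX_s$. Q.E.D.

Without the condition on $Z_t^2-t$, every centered law has this property, by the theorem of Kellerer [1972].

### 2.3 *The Largest Possible Tails*

**Corollary 4.** *As $z\to\infty$, the suprema over $G\in\mathcal C(1)$ of $G\{x\ge z\}$ and of $G\{|x|\ge z\}$ are both asymptotic to $1/(ez^2)$.*

*Proof.* Fix $0<\epsilon<1$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,1-\epsilon]$ and to 1 on $[1,\infty)$. Put

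$$f(x)=\int_0^{|x|}\chi(s)\,\frac{ds}s,\qquad H(x)=\sup_{y\ne x}\frac{2[f(y)-f(x)-f'(x)(y-x)]}{(y-x)^2}.$$

Then $0\le H\le\sup|f''|$. Since $f(y)\le\log^+(|y|/(1-\epsilon))$ and $\sup_{u>0}2u^{-2}\log u=1/e$, we have $H(x)\le e^{-1}(1-\epsilon)^{-4}$ for $|x|\le\epsilon(1-\epsilon)$.

For $X$ and $Y$ as in (3), the identity $Ef(Y/z)=Ef(X/z)$ gives

$$(1-\lambda)E[(X/z)f'(X/z)]\le\frac1{2z^2}E\big[H(X/z)\{(1-\lambda)^2X^2+1-\lambda^2\}\big].$$

Divide by $1-\lambda$ and let $\lambda\to1$. As $xf'(x)=\chi(|x|)$, Chebyshev's inequality yields

$$z^2P(|X|\ge z)\le EH(X/z)\le e^{-1}(1-\epsilon)^{-4}+O(z^{-2}),$$

uniformly in $G$. This gives the upper bound.

For the lower bound, let $z\ge1$ and $L=e^{1/2}(z+1)$. Let $T_1<T_2<\cdots$ be a Poisson process of rate $2/L^2$, and put $X=L\sum_ke^{-T_k}-2/L$. This variable has mean 0 and variance 1. Splitting the sum at time $-\log\lambda$ shows that its law satisfies (3) with $\sigma=1$. Finally,

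$$P(X\ge z)\ge P(T_1\le1/2)=1-e^{-1/L^2}\sim1/(ez^2).$$

Q.E.D.

### 2.4 *The Component Model with Rare Reinforcement*

The case $N(\rho)=0$ occurs in familiar models. Take the component model with $1/\theta$ elements and sample size 1. Let $\pi_{12}=\pi>0$ be fixed, and let $\pi_{21}=\kappa\theta$ with $\kappa>0$. Then

$$V=\theta[\kappa\theta(1-p)-\pi p],\qquad M=\theta^2[\kappa\theta(1-p)+\pi p].$$

Regard these as functions on $[-1,1]$, so that $\rho=0$ is interior. The asymptotic law of $p_n/\theta$ is binomial, and it tends to the Poisson law with mean $\kappa/\pi$. Theorem 3 shows that $V$, $M$ and (1) do not force this limit. The possible limits of $p_n/\theta-\kappa/\pi$, among all processes in $[-1,1]$ with these properties, make up $\mathcal C(\kappa/\pi,1/2)$.

## 3. *The General Theorems*

Let $I$ be a compact interval. A process $\{p_n\}$ in $I$, not necessarily Markov, is *admissible* for $(V,M)$ if its step has conditional mean $V(p_n)$ and conditional second moment $M(p_n)$ given $p_n$, almost surely for every $n$, and if the law of $p_n$ converges weakly. The limit is its *asymptotic distribution*.

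**Theorem 1.** *Let $V$ and $M$ be continuous on $I$. A law $F$ on $I$ is the asymptotic distribution of an admissible process if and only if $M\ge V^2$ holds $F$-almost everywhere, $\int(2pV+M)\,dF=0$, and, for all real $a<b$,*

$$\int[(p-a)(b-p)+(a+b-2p)V-M]^+\,dF\le\int[(p-a)(b-p)]^+\,dF.\tag{5}$$

*The process can then be taken to be a stationary Markov chain.*

**Theorem 2.** *Let $\alpha\ge0$. A law $G$ belongs to $\mathcal C(\alpha,\beta)$ if and only if it has finite variance and, for every $t>0$, it is invariant under a Markov kernel $K_t$ which, for $G$-almost every $x$, has mean $e^{-t}x$ and variance at most*

$$w_t(x)=(1-e^{-t})\big[(1-e^{-t})\alpha+2e^{-t}(\alpha+\beta x)\big].$$

*If $G$ has variance $\alpha$, the variance of the kernel equals $w_t(x)$ almost everywhere.*

For the third theorem, let $V(\cdot,\theta)$ and $M(\cdot,\theta)$ be continuous. Suppose that, uniformly on $I$,

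$$V=\theta W+\theta^2W_1+o(\theta^2),\qquad M=\theta^2N+\theta^3N_1+o(\theta^3),$$

where $W$ and $N$ are continuously differentiable and $W_1$ and $N_1$ are continuous. Suppose that $(p-\rho)W(p)<0$ for all $p\ne\rho$, where $\rho$ is interior to $I$, that $v=W'(\rho)<0$, and that $N(\rho)\ge0$. All this follows from the hypotheses of Norman and Graham [1968], without use of (1).

Define a scale $h$, a normalized variable $x$, and constants $\alpha$ and $\beta$ as follows.

*Regular case,* $N(\rho)>0$:

$$h=\theta^{1/2},\qquad x=\frac{p-\rho}h,\qquad\alpha=\frac{N(\rho)}{2|v|},\qquad\beta=0.$$

*Degenerate case,* $N(\rho)=0$: with $x_0=W_1(\rho)/|v|$,

$$h=\theta,\qquad x=\frac{p-\rho}h-x_0,\qquad\alpha=\frac{N'(\rho)x_0+N_1(\rho)}{2|v|},\qquad\beta=\frac{N'(\rho)}{2|v|}.$$

Let $G_\theta$ be the law of $x$ when $p$ has the asymptotic distribution $F_\theta$ of a process admissible for $(V(\cdot,\theta),M(\cdot,\theta))$.

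**Theorem 3.** *Under these assumptions:*

*(a) For small $\theta$, $\int x^2\,dG_\theta$ is bounded by a constant depending only on $V$ and $M$. Every weak limit point of $G_\theta$ as $\theta\to0$ belongs to $\mathcal C(\alpha,\beta)$.*

*(b) Let $\alpha>0$, let $G\in\mathcal C(\alpha,\beta)$, and let $\omega(\theta)\to\infty$ as $\theta\to0$. For all sufficiently small $\theta$ there are admissible stationary Markov chains such that $G_\theta\to G$ and $a_n(\theta)\le h^3\theta\,\omega(\theta)$.*

In the degenerate case, the choice $\omega=1/\theta$ gives (1). The restriction $\alpha>0$ omits little, since the class consists of the point mass at 0 when $\alpha=0$ and is empty when $\alpha<0$.

The proofs rest on three lemmas. We also use the following theorem [Strassen, 1965]. If $\Lambda$ and $\Lambda'$ are finite measures on a compact convex subset of the plane, and $\int\phi\,d\Lambda\le\int\phi\,d\Lambda'$ for all continuous convex $\phi$, then there is a Markov kernel $\Pi$ with $\Lambda\Pi=\Lambda'$ such that $\Pi(z,\cdot)$ has mean $z$.

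**Lemma 1.** *Let $\Lambda$ be a finite measure on a closed disc and $\Lambda'$ a finite measure on its boundary. Suppose that $\int g\,d\Lambda=\int g\,d\Lambda'$ and $\int g^+d\Lambda\le\int g^+d\Lambda'$ for every affine $g$. Then $\int\phi\,d\Lambda\le\int\phi\,d\Lambda'$ for every continuous convex $\phi$ on the disc.*

*Proof.* By uniform approximation we may take $\phi$ to be convex on the whole plane. Circumscribe a regular $n$-gon about the disc. Let $\phi_n$ be the largest convex function on the polygon that agrees with $\phi$ at the vertices. Then $\phi_n\ge\phi$.

The graph of $\phi_n$ is the lower surface of a polytope whose vertices lie over those of the polygon. Hence noncrossing diagonals cut the polygon into cells on which $\phi_n$ is affine. Near an interior point of the $j$th diagonal, convexity makes $\phi_n$ the sum of an affine function and $g_j^+$, where $g_j$ is affine and vanishes on that diagonal. Off that diagonal, $g_j^+$ is locally affine in the polygon. So $\phi_n-\sum_jg_j^+$ is locally affine, and therefore affine. It follows that

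$$\int\phi\,d\Lambda\le\int\phi_n\,d\Lambda\le\int\phi_n\,d\Lambda'.$$

Each point of the circle lies in a triangle formed by three consecutive vertices, and these triangles have diameter $O(1/n)$. Thus $\phi_n\to\phi$ uniformly on the circle. Q.E.D.

**Lemma 2.** *Let $\mu$ and $\nu$ be laws on the line, let $u$ and $w\ge0$ be Borel functions, and suppose that $\int(u^2+w)\,d\mu$ and $\int y^2d\nu$ are finite. There is a Markov kernel $K$ with $\mu K=\nu$, having mean $u(x)$ and variance at most $w(x)$ for $\mu$-almost every $x$, if and only if*

$$\int[(u-a)(b-u)-w]^+d\mu\le\int[(y-a)(b-y)]^+d\nu\qquad\text{for all }a<b.\tag{6}$$

*If the two finite integrals are equal, the variance of the kernel is $w(x)$ almost everywhere.*

*Proof.* For $q(y)=(y-a)(b-y)$, such a kernel satisfies $Kq^+\ge(Kq)^+\ge[q(u)-w]^+$. This proves necessity. The last assertion follows by comparing second moments.

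For sufficiency, put $\eta=u^2+w$. For any quadratic $q=q_0+q_1y+q_2y^2$, write $\bar q=q_0+q_1u+q_2\eta$. Then

$$\int\bar q^{\,+}d\mu\le\int q^+d\nu\qquad\text{whenever }q_2\le0.\tag{7}$$

Indeed, if $q_2<0$, either (7) is a multiple of (6), or $q\le0$ everywhere and $\bar q\le q(u)\le0$. The case $q_2=0$ follows by dominated convergence.

Adding a large constant to $q$ in (7) and passing to the limit shows that $\int\bar q\,d\mu\le\int q\,d\nu$ when $q_2\le0$. Hence

$$\int u\,d\mu=\int y\,d\nu,\qquad d:=\int\eta\,d\mu-\int y^2d\nu\ge0.$$

Consider the disc $\{(s,r):s^2\le r(1-r)\}$. It contains the points $\zeta(x)=(u,\eta)/(1+\eta)$. Its boundary consists of the points $\xi(y)=(y,y^2)/(1+y^2)$ and the point $\xi_\infty=(0,1)$. Let $\Lambda$ be the image of $(1+\eta)\,d\mu$ under $\zeta$. Let $\Lambda'$ be the image of $(1+y^2)\,d\nu$ under $\xi$, together with mass $d$ at $\xi_\infty$.

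Every affine function has the form $g=q_0(1-r)+q_1s+q_2r$, and

$$g(\zeta)=\frac{\bar q}{1+\eta},\qquad g(\xi(y))=\frac{q(y)}{1+y^2},\qquad g(\xi_\infty)=q_2.$$

So $\int g\,d\Lambda=\int g\,d\Lambda'$. When $q_2\le0$, (7) gives $\int g^+d\Lambda\le\int g^+d\Lambda'$. When $q_2>0$, the same inequality follows from $g^+=g+(-g)^+$.

Lemma 1 and Strassen's theorem now provide a kernel $\Pi$. It is carried by the boundary for $\Lambda$-almost every starting point, since $\Lambda'$ is. Define

$$K(x,E)=(1+\eta(x))\int_{\xi(E)}(1-r)\,\Pi(\zeta(x),d(s,r)).$$

Since $1-r=1/(1+y^2)$ at $\xi(y)$, we have $\mu K=\nu$. Integrating $g$ against $\Pi(\zeta(x),\cdot)$ gives

$$Kq+q_2(1+\eta)\,\Pi(\zeta,\{\xi_\infty\})=\bar q.$$

Thus $K(x,\cdot)$ has mass 1, mean $u(x)$, and second moment at most $\eta(x)$. Q.E.D.

**Lemma 3.** *Let $G\in\mathcal C(\alpha,\beta)$, and put $D(x)=\alpha+\beta x$. Then $G$ has mean 0 and variance at most $\alpha$, and $D\ge0$ on its support. Moreover, $G$ is a weak limit of compactly supported members of $\mathcal C(\alpha,\beta)$.*

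*Proof.* Small intervals centered at a point of the support show that $D\ge0$ there. With $B=(-r,r)$, (2) gives

$$\int_Bx^2dG\le|\alpha|+|\beta|\Big(\int_Bx^2dG\Big)^{1/2},$$

so the second moment is finite. Dividing (2) by $c$ and letting $b\to\infty$ gives $\int_{(a,\infty)}x\,dG\ge0$. Similarly, $\int_{(-\infty,b)}x\,dG\le0$. So the mean is 0, and the intervals $(-r,r)$ now show that the variance is at most $\alpha$.

For the last assertion, we may assume that $G$ is not a point mass. Remove from the two tails portions whose first moments are $\epsilon$ and $-\epsilon$, splitting atoms if necessary. What remains is a centered measure $G'=\chi G$. Here $\chi$ is 1 on a bounded interval $(a_0,b_0)$, is 0 outside its closure, and lies in $[0,1]$ at the endpoints.

If $B\subset[a_0,b_0]$, then $\chi1_B$ is a convex combination of indicators of intervals with the same endpoints as $B$. So $G'$ satisfies (2) for $B$. For any other $B$ that meets $[a_0,b_0]$, let $B'=B\cap[a_0,b_0]$ have midpoint $c'$. It is enough to show that

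$$(c-c')\int_{B'}x\,dG'\ge0.$$

If $B$ projects only to the right of $[a_0,b_0]$, both factors are nonnegative. If it projects only to the left, both are nonpositive. If it projects on both sides, the integral vanishes. Now normalize $G'$ and let $\epsilon\to0$. Q.E.D.

*Proof of Theorem 1.* Given an admissible process, take a weak limit point $(p,p')$ of the pairs $(p_n,p_{n+1})$. Both coordinates have law $F$. Testing against continuous functions of the first coordinate shows that $p'-p$ has conditional moments $V(p)$ and $M(p)$. Hence $M\ge V^2$ almost everywhere, and

$$\int V\,dF=0,\qquad\int(2pV+M)\,dF=0.\tag{8}$$

Inequality (5) is (6) with $\mu=\nu=F$, $u=p+V$, and $w=M-V^2$.

Conversely, under the stated conditions Lemma 2 gives a kernel that preserves $F$ and has exactly the required moments. Start the corresponding chain from $F$. Q.E.D.

*Proof of Theorem 2.* Fix $a<b$, and put

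$$q(y)=(y-a)(b-y),\qquad q_s(x)=q(e^{-s}x)-w_s(x).$$

Then $q_s$ is a quadratic with leading coefficient $-e^{-2s}$, and $q_0=q$. Direct differentiation gives

$$\frac{\partial q_s}{\partial s}=-xq_s'+Dq_s''=2e^{-2s}[x(x-c_s)-D(x)],\tag{9}$$

where $c_s$ is the point at which $q_s$ is largest. The set $B_s=\{q_s>0\}$ is either empty or a bounded interval with midpoint $c_s$.

Suppose that $G\in\mathcal C(\alpha,\beta)$. Then (2) and (9) give

$$\int(q_t^+-q^+)\,dG=\int_0^t\int_{B_s}\frac{\partial q_s}{\partial s}\,dG\,ds\le0.$$

This is (6) with $\mu=\nu=G$, $u=e^{-t}x$, and $w=w_t$. By Lemma 3, $w_t\ge0$ on the support of $G$. So Lemma 2 supplies $K_t$, and it also gives the assertion about equality.

Conversely, suppose that the kernels exist, and let $B=(a,b)$. Then

$$\int_Bq\,dG=\int K_tq^+dG\ge\int_Bq_t\,dG.$$

Differentiating at $t=0$ gives (2) for open intervals. Every bounded interval is a pointwise limit of open ones, so (2) holds in general. Q.E.D.

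*Proof of Theorem 3(a).* Put $y=p-\rho$. There is $\gamma_0>0$ such that $yW(p)\le-\gamma_0y^2$ on $I$. By (8), $\int(2yV+M)\,dF_\theta=0$. Hence, for a constant $C_0$ depending only on $V$ and $M$,

$$2\gamma_0\int y^2dF_\theta\le\theta N(\rho)+C_0\theta\Big(\int y^2dF_\theta\Big)^{1/2}+C_0\theta^2.$$

So $\int y^2dF_\theta=O(h^2)$ in both cases. This proves the moment bound.

Put $t=|v|\theta$ and $D(x)=\alpha+\beta x$. The conditional moments of the step of $x$ are $V_\theta=V/h$ and $M_\theta=M/h^2$. By the definitions of $x$, $\alpha$ and $\beta$,

$$V_\theta(x)=-tx+o(t),\qquad M_\theta(x)=2tD(x)+o(t),\tag{10}$$

uniformly for $x$ in bounded sets.

Write (5) in the variable $x$. Its left side can only decrease if we restrict the integral to $B=(a,b)$ and omit the positive part. This gives

$$\int_B[2(c-x)V_\theta-M_\theta]\,dG_\theta\le0.$$

Divide by $2t$ and use (10). Any limit point $G$ then satisfies (2) whenever $a$ and $b$ are not atoms of $G$. By approximation, it satisfies (2) for all bounded intervals. Q.E.D.

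*Proof of Theorem 3(b).* The kernel $K_t$ preserves $G$, but its moments are not quite right. We correct them with rare long steps, and then show that these disturb the stationary law very little.

*Reduction.* It suffices to approximate the members of a weakly dense subset of $\mathcal C(\alpha,\beta)$. By Lemma 3, we may begin with a compactly supported law. Contract it toward 0 by a factor $s<1$, and call the result $G$. It satisfies (2) with $D$ replaced by $\tilde D(x)=s^2D(x/s)$. On the convex hull $[a_0,b_0]$ of its support, $\tilde D\ge0$ and

$$D(x)-\tilde D(x)=(1-s)[\alpha+sD(x/s)]\ge\gamma:=(1-s)\alpha>0.$$

Let $K_t$ be the kernel given by Theorem 2 for $G$ and $\tilde D$. The step that it makes from $x$ has mean $-tx+O(t^2)$, and its second moment lies between 0 and $2t\tilde D(x)+O(t^2)$.

After a reflection we may assume that $\beta\ge0$. Choose $\ell<a_0$ with $D(\ell)>0$, and note that $\ell<0$. Choose $0<k\le1/2$ with $k(1+\alpha)\le D(\ell)$. Fix $\epsilon>0$, and then take $L>b_0$ so large that

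$$(a_0-\ell)(L-b_0)>\frac{2D(b_0)}\epsilon,\qquad(L-\ell)|\ell|>4D(\ell),\qquad(L-\ell)L>4D(L).\tag{11}$$

For small $\theta$, the interval $[\ell,L]$ corresponds to a subinterval of $I$, since $\rho$ is interior.

*Construction.* The process has a position in $[\ell,L]$ and a mode, 0 or 1.

- From $x$ in mode 0, with probability $1-\epsilon t$ it moves according to $K_t(x,\cdot)$ and stays in mode 0. Otherwise it makes a correcting step and enters mode 1.
- From $x$ in mode 1, with probability $r(x)=kt/(1+x^2)$ it moves to a fresh position with law $G$ and enters mode 0. Otherwise it makes a correcting step and stays in mode 1.

In each mode, the first two moments $d_1$ and $d_2$ of the correcting step are chosen so that the whole step has moments exactly $V_\theta(x)$ and $M_\theta(x)$. A step from $x$ into $[\ell,L]$ with moments $d_1$ and $d_2$ exists provided that

$$d_2\ge d_1^2,\qquad(x-\ell)(L-x)+(\ell+L-2x)d_1-d_2\ge0.\tag{12}$$

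Indeed, one may mix the point mass at $x+d_1$ with the law on $\{\ell,L\}$ that has the same mean. We check (12) for small $\theta$.

In mode 0 we have $x\in[a_0,b_0]$, and (10) gives

$$d_1=o(1),\qquad\frac{2\gamma}\epsilon-o(1)\le d_2\le\frac{2D(b_0)}\epsilon+o(1).$$

So (12) follows from the first inequality in (11).

In mode 1, a step to a fresh position has mean $-x$ and second moment at most $x^2+\alpha$. By (10) and the choice of $k$,

$$d_1=-tx\Big(1-\frac k{1+x^2}\Big)+o(t),\qquad tD(\ell)-o(t)\le d_2\le2tD(x)+o(t).$$

The first condition in (12) is now clear. The expression in the second is at least $(x-\ell)(L-x)+t[g(x)-o(1)]$, where

$$g(x)=(2x-\ell-L)\,x\Big(1-\frac k{1+x^2}\Big)-2D(x).$$

By (11), $g$ is positive at $\ell$ and at $L$, and hence bounded away from 0 near them. Elsewhere the term $(x-\ell)(L-x)$ dominates. So (12) holds throughout $[\ell,L]$.

*The stationary law.* Start in mode 0 with law $G$. Entries into mode 0 are regeneration times. The cycles have finite mean, because $r$ is bounded below on $[\ell,L]$. The normalized occupation measure of a cycle is therefore stationary.

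Since $K_t$ preserves $G$, and the chance of leaving mode 0 does not depend on $x$, the part of this measure in mode 0 is a multiple of $G$. In particular, the null set on which $K_t$ may misbehave is never visited. The stationary law of the position is thus

$$G_\theta=(1-u)G+H,$$

where $H$ is the part in mode 1 and $u$ is its mass. The flows between the modes balance, so $\int r\,dH=\epsilon t(1-u)$.

The stationary position process, expressed in the variable $p$, is admissible. Part (a) therefore gives $\int x^2dG_\theta\le C$, with $C$ independent of $\epsilon$ and $L$. By the Schwarz inequality,

$$u^2\le\int\frac{dH}{1+x^2}\int(1+x^2)\,dH\le\frac{(1+C)\epsilon}k.$$

Since $k$ does not depend on $\epsilon$, we can make $G_\theta$ as close to $G$ as we wish, for all sufficiently small $\theta$. Replace the position process by the stationary Markov chain with the same joint law of two consecutive terms. This chain is admissible, and

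$$a_n(\theta)\le h^3(L-\ell)\sup_{[\ell,L]}M_\theta=O(h^3\theta).$$

*Conclusion.* Given any member of $\mathcal C(\alpha,\beta)$, we have found for each $j$ a family whose laws $G_\theta$ are within Lévy distance $1/j$ of that member for $\theta\le\theta_j$. This family satisfies $a_n(\theta)\le C_jh^3\theta$. Decrease the $\theta_j$ so that $\theta_j\downarrow0$ and $C_j\le\omega(\theta)$ for $\theta\le\theta_j$. Use the $j$th family when $\theta_{j+1}<\theta\le\theta_j$. Q.E.D.

In the regular case, Theorem 3 locates the point at which normality is lost. In the proof of Norman and Graham [1968], the third moment enters only through a remainder of order $\theta^{-3/2}a_n(\theta)$, which is compared with terms of order $\theta$. So a uniform bound $a_n(\theta)=o(\theta^{5/2})$ still forces the normal limit. The bound $\theta^{5/2}\omega(\theta)$, however slowly $\omega$ grows, permits every law in $\mathcal C(\sigma^2)$.

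It is essential to the method that only two moments are prescribed. The analogue of Lemma 2 for three moments and cubic polynomials is false, as the following adaptation of a standard planar example shows. Let $\nu$ give masses proportional to $1,4,6,4,1$ to the points $-2,-1,0,1,2$. Let $\mu$ have three atoms, with masses proportional to $7,7,2$. Prescribe at these atoms the first three moments of

$$(\delta_{-2}+6\delta_0)/7,\qquad(6\delta_0+\delta_2)/7,\qquad(\delta_{-2}+\delta_2)/2.$$

For a cubic $q$, the numbers $r_1=q(-2)$, $r_2=6q(0)$ and $r_3=q(2)$ have sum $4q(-1)+4q(1)$. Hlawka's inequality,

$$\sum_{i<j}(r_i+r_j)^+\le\sum_ir_i^++\Big(\sum_ir_i\Big)^+,$$

then gives the analogue of (7) for every cubic. Yet the three conditional laws would have to lie in $[-2,2]$ and annihilate $(y+2)y^2$, $(2-y)y^2$ and $4-y^2$, respectively. None of them could charge $\pm1$, so their mixture could not be $\nu$.
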